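# Rate-Optimal Parameter Estimation in Adaptive Control of Time-Varying Systems at Any Level of Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the projected adaptive law $\dot\theta=\Gamma(t)Y$ for dynamic error models with time-varying unknown parameters. Gaudio, Annaswamy, Lavretsky, and Bolender proposed a matrix learning rate $\Gamma(t)$ for this law and proved convergence to a compact set, which does not shrink to the origin for constant parameters. We instead take $\Gamma$ proportional to the inverse of the information matrix divided by its determinant. For regressors with a bounded relative rate of change, finite excitation of any level then contracts the errors. Persistent excitation of any level gives exponential convergence to a ball whose radius is proportional to the speed of the parameters. If the error dynamics decay at rate $a$ and the regressor has $N$ entries, any convergence rate below $a/(N+1)$ can be guaranteed, independently of the excitation level. No learning rate computed from the regressor can guarantee a rate above $a/(N+1)$, and the residual has the optimal order. A closed-form example shows that the earlier learning rate can fail to give convergence to zero.

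## I. Introduction

Many adaptive controllers adjust their parameters by $\dot\theta=\Gamma Y$, where $Y$ is the product of a regressor and a tracking error [2], [3]. This law needs neither a prediction error nor a filtered copy of the plant. When the unknown parameters vary, its accuracy depends on how fast it converges. This paper determines the best convergence rate that a choice of $\Gamma$ can guarantee.

For constant $\Gamma$, persistent excitation of a sufficiently regular regressor gives exponential stability [4]. Explicit rates, strict Lyapunov functions, and robustness to parameter variation are also known [5]–[7]. These rates depend on the regressor and vanish with the excitation level. Least squares removes this dependence for algebraic error models. For dynamic error models, however, a least-squares learning rate adds a positive term to the derivative of the usual Lyapunov function.

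Most remedies change the adaptive system. Composite schemes build an algebraic regression from filtered plant signals [8], [9], and have been extended to time-varying parameters [10]. The law in [11] cancels the positive term using the parameter error, which is not measurable, as noted in [12]. The design in [12] modifies the control input to obtain an error model of relative degree zero. The recent estimator in [13] uses a state predictor and a delay line to learn the parameter velocity.

The closest work is that of Gaudio, Annaswamy, Lavretsky, and Bolender [1], who keep the law $\dot\theta=\Gamma(t)Y$ and compute $\Gamma(t)$ from the regressor. Their Theorem 1 gives boundedness and, above an excitation threshold, exponential approach to a compact set. This set does not reduce to the origin for constant parameters, and convergence to zero is left open in [1].

We keep the parameter update of [1] and replace its learning rate. For the dynamic error models listed in [1], with a bound on the relative rate of change of the regressor, we obtain the following.

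1. The residual set is proportional to the speed of the parameters, and no excitation threshold is needed.
2. Every rate below $a/(N+1)$ can be guaranteed by one tuning for all excitation levels.
3. The constant $a/(N+1)$ is optimal for this form of adaptive law. The order of the residual is optimal among all estimators.

To our knowledge, neither a rate independent of the excitation level nor the optimal rate was previously known for this law.

Section II collects preliminaries, Section III states the problem, and Section IV gives the algorithm. Section V contains the main theorem and its converse. Section VI compares three learning rates on an example, and Section VII concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|e\|_P^2=e^TPe$, and $[x]_+=\max\{x,0\}$. Differential relations hold almost everywhere. The lemmas are proved in the appendix.

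Let $f_1,\dots,f_m:\mathbb R^N\to\mathbb R$ be convex, coercive, and continuously differentiable. For $\theta\in\mathbb R^{N\times m}$ with columns $\theta_j$, define the compact sets
$$\Xi_i=\{\theta\mid f_j(\theta_j)\le i\text{ for all }j\},\qquad i=0,1.$$
Let $\tilde\theta_{\max}$ be the diameter of $\Xi_1$.

**Definition 1** ([1], [14]). For $\Gamma=\Gamma^T>0$ and $Y=[y_1,\dots,y_m]$, the $j$th column of $\mathrm{Proj}_\Gamma(\theta,Y)$ is $\Gamma(y_j-k_j\nabla f_j)$, where
$$k_j=\frac{[f_j]_+\,[\nabla f_j^T\Gamma y_j]_+}{\nabla f_j^T\Gamma\nabla f_j}.$$
Here $f_j$ and $\nabla f_j$ are evaluated at $\theta_j$, and $k_j=0$ when the numerator vanishes.

**Lemma 1.** Let $\dot\theta=\mathrm{Proj}_{\Gamma(t)}(\theta,Y)$, $\theta(t_0)\in\Xi_1$, $\theta^*(t)\in\Xi_0$, and $\tilde\theta=\theta-\theta^*$. Then

1. $\theta(t)\in\Xi_1$, and hence $\|\tilde\theta\|\le\tilde\theta_{\max}$;
2. $\mathrm{Tr}[\tilde\theta^T\Gamma^{-1}\dot\theta]\le\mathrm{Tr}[\tilde\theta^TY]$;
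3. $y_j^T\dot\theta_j\le y_j^T\Gamma y_j$ and $\dot\theta_j^T\Gamma^{-1}\dot\theta_j\le y_j^T\Gamma y_j$.

**Definition 2.** A regressor $\phi(t)\in\mathbb R^N$ is *finitely exciting* (FE) on $[t_1,t_2]$, where $t_2=t_1+T$, with level $\alpha>0$ and bound $\phi_{\max}$, if $\|\phi\|\le\phi_{\max}$ on this interval and
$$\int_{t_1}^{t_2}\phi\phi^T\,d\tau\ge\alpha I.$$
It is *persistently exciting* (PE) from $t_1$ if this holds on $[t,t+T]$ for every $t\ge t_1$, with the same constants.

## III. Error Models with Time-Varying Parameters

Let $e\in\mathbb R^n$ be the tracking error, $\theta^*(t)\in\mathbb R^{N\times m}$ the unknown parameter, and $Y$ the measured update direction. The first two assumptions are the properties on which the analysis of [1] rests.

**Assumption 1** (Dissipation). There are $P=P^T>0$ and $a>0$ such that
$$\tfrac{d}{dt}\|e\|_P^2\le-2a\|e\|_P^2-2\,\mathrm{Tr}[\tilde\theta^TY].\tag{1}$$

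**Assumption 2** (Parameter variation). The function $\theta^*$ is Lipschitz, $\theta^*(t)\in\Xi_0$, and $\|\dot\theta^*\|\le\theta_d$.

These assumptions cannot imply parameter convergence, since they allow $\dot e=-ae$ and $Y=0$ with any regressor. For convergence we use two more.

**Assumption 3** (Structure). The error model is
$$\dot e=A(t)e+B\tilde\theta^T\phi,\qquad e_y=B^TPe,\qquad Y=-\phi e_y^T,\tag{2}$$
where $A^TP+PA\le-2aP$ and $\|Ax\|_P\le L\|x\|_P$ for all $x$. Moreover, $G=B^TPB=\mathrm{diag}(g_1,\dots,g_m)$ with $g_j\ge g>0$.

**Assumption 4** (Regular regressor). The regressor is locally absolutely continuous, and $\|\dot\phi\|\le\ell\sqrt{1+\|\phi\|^2}$.

Assumption 3 implies Assumption 1. It covers the three dynamic models in Table I of [1]: state feedback, strictly positive real output feedback, and backstepping with a bounded system matrix. Only $e_y$ and $\phi$ are measured, and $A(t)$ may be unknown.

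Diagonality of $G$ is automatic for $m=1$ and for $B=P=I$. In state feedback $G$ is known. One then takes an orthogonal $U$ that diagonalizes it, and replaces $B,\theta,\theta^*$ by $BU,\theta U,\theta^*U$ before choosing the $f_j$.

The signals $A$ and $\phi$ may be generated in feedback. We state results for solutions on $[t_0,\infty)$. All estimates are causal, so they also hold on a shorter interval of existence.

**Remark 1.** In linear state feedback, $\phi=x_m-e$, where the reference state $x_m$ and its derivative are bounded. Then
$$\dot\phi=\dot x_m-A(x_m-\phi)-B\tilde\theta^T\phi.$$
By Lemma 1, Assumption 4 holds with an $\ell$ that depends on neither the learning rate nor the initial state.

**Remark 2.** Some regularity is necessary for every bounded learning rate (compare [4]). Take the scalar model $\dot e=-ae+\tilde\theta\phi$ with $e(t_0)=0$, constant $\theta^*$, and $\Gamma\le\Gamma_{\max}$. Let the PE signal $\phi=\pm1$ switch increasingly fast, so that $b(t)=\int_{t_0}^t\phi$ satisfies $|b|\le a/(2\Gamma_{\max})$ and has arbitrarily small $L_1$ norm.

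Then $\zeta=e-b\tilde\theta$ obeys $\dot\zeta=-a\zeta-ab\tilde\theta-b\dot\theta$. Since $|\dot\theta|\le\Gamma_{\max}|e|$, on every finite interval we have $\|e\|_{L_1}\le2\tilde\theta_{\max}\|b\|_{L_1}+\frac12\|e\|_{L_1}$. The total movement of $\theta$ is therefore arbitrarily small.

### A. Problem Formulation

In the notation of [1], the fixed residual set of its Theorem 1 is
$$D_{\max}=\big\{(e,\tilde\theta)\mid\eta_0[p_{\min}\|e\|^2+\Gamma_{\max}^{-1}\|\tilde\theta\|^2]\le\upsilon_{\max}\big\}.$$
The constants there satisfy $\eta_0\le\lambda_\Gamma$, $\Gamma_{\max}^{-1}<\kappa$, and $\upsilon_{\max}\ge\lambda_\Gamma\kappa\tilde\theta_{\max}^2$. Thus $D_{\max}$ contains $(0,\tilde\theta)$ for every parameter error allowed by the projection.

We seek a learning rate whose residual set has radius $O(\theta_d)$ and is approached as fast as possible.

## IV. Update Law with a Determinant-Scaled Learning Rate

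The parameter update is the one used in [1]:
$$\dot\theta=\mathrm{Proj}_{\Gamma(t)}(\theta,Y),\qquad\theta(t_0)\in\Xi_1.\tag{3}$$
Set $\psi=\phi/\sqrt{1+\|\phi\|^2}$ and $\lambda=2a/(N+1)$. The information matrix and the learning rate are
$$\dot\Omega=\lambda\rho\,(\psi\psi^T-\Omega),\qquad\Omega(t_0)=I,\tag{4}$$
$$\Gamma=\frac{\gamma}{\Delta}\,\Omega^{-1},\qquad\Delta=\det\Omega,\tag{5}$$
where $\gamma>0$.

The scalar $\rho$ keeps $\Delta$ above a chosen floor $\epsilon\in[0,1/2]$. Let $q=\psi^T\Omega^{-1}\psi$. For $\epsilon>0$, define
$$\rho=\sigma^2,\qquad\sigma=\min\big\{1,\ [\Delta/\epsilon-1]_++[q-N]_+\big\}.\tag{6}$$
For $\epsilon=0$, define $\rho=\sigma=1$. In both cases Jacobi's formula gives
$$\dot\Delta=\lambda\rho\,(q-N)\Delta.\tag{7}$$

**Remark 3.** A cross term in the Lyapunov function will cancel the positive term caused by the growth of $\Omega$. In exchange, it multiplies the tracking-error energy by $q$, which can be large under weak excitation. By (7), the factor $1/\Delta$ replaces this $q$ by the constant $N$. This is why the rate does not depend on the excitation level.

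**Remark 4.** The normalized information matrix and the use of a scalar to halt the learning-rate update come from [1]. Cross terms are a standard tool for constant learning rates [6], [7]. A common scalar factor in the learning rate and the error energy is used for another purpose in [15], and determinants serve as scalar regressors in [16]. The new ingredient is the scaling (5) and the cancellation it produces. The learning rate needs $N(N+1)/2$ integrators, half as many as in [1].

## V. Stability and Convergence Analysis

### A. Propagation of Excitation and Bounds on the Learning Rate

For the constants of Definition 2, let
$$\omega=\frac{\lambda\alpha\exp(-2aT)}{1+\phi_{\max}^2},\qquad t_3=t_2+\frac1{N\lambda}\ln\frac{\omega^N}{2\epsilon},$$
with $t_3=\infty$ if $\epsilon=0$.

**Lemma 2.** For any measurable $\phi$, the solution of (4)–(6) exists for all $t\ge t_0$, and

1. $0<\Delta I\le\Omega\le I$, $\Delta\ge\epsilon$, and $\gamma I\le\Gamma\le\gamma\Delta^{-2}I$;
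2. $\frac{d}{dt}\Gamma^{-1}\le(2\lambda/\gamma)I$.

If $\phi$ is FE on $[t_1,t_2]$, then

3. $\Omega(t_2)\ge\omega I$, and if $\omega^N\ge2\epsilon$, then $\rho=1$ on $[t_2,t_3]$.

If $\phi$ is PE from $t_1$, then

4. $\Omega(t)\ge\omega I$ for $t\ge t_2$, and if $\omega^N\ge2\epsilon$, then $\rho=1$ for $t\ge t_2$.

### B. Main Result

Let $w=G^{-1}e_y$ and $\chi=\phi/(1+\|\phi\|^2)$. Define
$$E=\sqrt{\gamma/\Delta}\,\|e\|_P,\qquad\Theta=\|\Omega^{1/2}\tilde\theta\|,\qquad X=w^T\tilde\theta^T\chi,$$
$$W=E^2+\Theta^2,\qquad V=W-\lambda\rho X.$$
We also use the constants
$$\mu=(\gamma g)^{-1/2},\qquad K_1=\tfrac L2+\ell,\qquad K_2=4(N+1)\ell+2\lambda N(N+3)\sqrt{N+1}.$$

**Lemma 3.** Under Assumptions 2–4, the laws (3)–(6) give
$$|X|\le\tfrac12\mu E\Theta,\qquad|\dot\rho X|\le\mu K_2\sigma E\Theta,\tag{8}$$
$$\dot X\ge\|\tilde\theta^T\psi\|^2-qE^2-\mu K_1E\Theta-\tfrac12\mu\theta_dE.\tag{9}$$

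**Theorem 1.** Consider the laws (3)–(6) under Assumptions 1 and 2.

**A)** For every $\phi$ and every $\gamma>0$, we have $\|\tilde\theta\|\le\tilde\theta_{\max}$ and
$$\|e(t)\|_P^2\le\exp(-2a(t-t_0))\|e(t_0)\|_P^2+\frac{2\tilde\theta_{\max}^2+\tilde\theta_{\max}\theta_d/a}{\gamma}.$$
If $\epsilon>0$, then also $\gamma I\le\Gamma\le\gamma\epsilon^{-2}I$.

For the remaining parts, let Assumptions 3 and 4 hold as well. Fix any $r$ with $0<r<a/(N+1)$, and choose
$$\gamma\ge\frac{(K_1+K_2)^2}{g\delta^2},\qquad\delta=1-\frac{(N+1)r}{a}.\tag{10}$$

**B)** Without any excitation, $|V-W|\le W/32$, and $v=\sqrt V$ satisfies
$$v(t)\le v(s)+\tfrac32\theta_d(t-s),\qquad t\ge s\ge t_0.\tag{11}$$
For constant parameters, $V$ is nonincreasing and $e\in L_2$.

**C)** If $\phi$ is FE on $[t_1,t_2]$ with any level $\alpha>0$, there are $\vartheta\in(0,1)$ and $C>0$ such that
$$v(t_2)\le\vartheta\,v(t_1)+C\theta_d.\tag{12}$$
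If moreover $\omega^N\ge2\epsilon$, then on $[t_2,t_3]$,
$$v(t)\le\exp(-r(t-t_2))\,v(t_2)+\frac{3\theta_d}{2r}.\tag{13}$$

**D)** If $\phi$ is PE from $t_1$ with any level $\alpha>0$, there are $r',C'>0$ such that, for $t\ge t_2$,
$$\|e(t)\|+\|\tilde\theta(t)\|\le C'\exp(-r'(t-t_2))\,v(t_2)+C'\theta_d.\tag{14}$$
If moreover $\omega^N\ge2\epsilon$, which always holds for $\epsilon=0$, then for $t\ge t_2$,
$$\sqrt{\gamma\|e(t)\|_P^2+\omega\|\tilde\theta(t)\|^2}\le2\exp(-r(t-t_2))\,v(t_2)+\frac{2\theta_d}{r}.\tag{15}$$

The constants $\vartheta,C,r',C'$ depend only on $\alpha,T,\phi_{\max}$ and the model and design constants. They do not depend on $t_1$, $\theta_d$, or the initial errors.

*Proof.* **Part A.** Let $V_0=\|e\|_P^2+\mathrm{Tr}[\tilde\theta^T\Gamma^{-1}\tilde\theta]$. By (1), Lemmas 1 and 2, and $\lambda\le a$,
$$\begin{aligned}\dot V_0&\le-2a\|e\|_P^2+\frac{2\lambda\tilde\theta_{\max}^2+2\tilde\theta_{\max}\theta_d}{\gamma}\\&\le-2aV_0+\frac{4a\tilde\theta_{\max}^2+2\tilde\theta_{\max}\theta_d}{\gamma}.\end{aligned}$$
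Integrate, and use $V_0(t_0)\le\|e(t_0)\|_P^2+\tilde\theta_{\max}^2/\gamma$. The bounds on $\tilde\theta$ and $\Gamma$ are in Lemmas 1 and 2.

**Part B.** Condition (10) says that $\mu(K_1+K_2)\le\delta$. Since $K_2\ge8\lambda$, it follows that $\lambda\mu\le\delta/8$. By (8),
$$|V-W|\le\tfrac14\lambda\mu W\le\tfrac{\delta}{32}W.\tag{16}$$

From (1) and (7),
$$\tfrac{d}{dt}E^2\le[\lambda\rho(N-q)-2a]E^2-\tfrac{2\gamma}{\Delta}\mathrm{Tr}[\tilde\theta^TY].$$
Since $\Omega=(\gamma/\Delta)\Gamma^{-1}\le I$, equation (4) and Lemma 1 give
$$\tfrac{d}{dt}\Theta^2\le\lambda\rho\big(\|\tilde\theta^T\psi\|^2-\Theta^2\big)+\tfrac{2\gamma}{\Delta}\mathrm{Tr}[\tilde\theta^TY]+2\theta_d\Theta.$$
Since $\rho\le\sigma\le1$, Lemma 3 gives
$$-\lambda\tfrac{d}{dt}(\rho X)\le\lambda\rho\big(qE^2-\|\tilde\theta^T\psi\|^2\big)+\lambda\delta\sigma E\Theta+\tfrac1{16}\theta_dE.$$

Add these three inequalities. The terms containing $Y$, $q$, and $\|\tilde\theta^T\psi\|^2$ cancel. The remaining terms satisfy
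$$\lambda\rho N-2a\le-\lambda,\qquad\sigma E\Theta\le\tfrac12(E^2+\rho\Theta^2),\qquad2\Theta+\tfrac1{16}E\le3v.$$
Hence
$$\dot V\le-\lambda(1-\delta/2)(E^2+\rho\Theta^2)+3\theta_dv.\tag{17}$$

By (16), $E^2+\rho\Theta^2\ge\rho V/(1+\delta/32)$. Also $(1-\delta/2)/(1+\delta/32)\ge1-\delta$ and $\lambda(1-\delta)=2r$. Therefore, wherever $v>0$,
$$\dot v\le-r\rho v+\tfrac32\theta_d.\tag{18}$$
Integrating (18), from the last zero of $v$ if there is one, gives (11). If $\theta_d=0$, then (17) gives $\dot V\le-\frac12\lambda\gamma\|e\|_P^2$, so $e\in L_2$.

**Part C.** Inequality (13) follows from (18) and Lemma 2. If $\epsilon=0$, then (18) also gives (12) with $\vartheta=\exp(-rT)$.

Let $\epsilon>0$. In the rest of this part, $C$ denotes constants of the kind allowed in the theorem. By Lemma 2, $\Gamma$ and $q$ are bounded, and $E$ and $\Theta$ are equivalent to $\|e\|$ and $\|\tilde\theta\|$. Put
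$$M=v(t_1)+\tfrac32\theta_dT,\qquad J^2=\int_{t_1}^{t_2}E^2\,dt.$$
By (11), $v\le M$ on $[t_1,t_2]$. Integrating (17), with (11) inserted in its last term, gives
$$V(t_2)+\tfrac\lambda2J^2\le M^2.\tag{19}$$
In particular $J\le CM$. Also $\theta_d\le CM$ by the definition of $M$.

By (2), $|\frac{d}{dt}\|e\|^2|\le CME$ on the interval. Comparing $\|e\|^2$ with its mean gives
$$\max_{[t_1,t_2]}E^2\le C(J^2+MJ)\le CMJ.$$
Thus $|X|\le CM^{3/2}J^{1/2}$ by (8), and integration of (9) yields
$$\int_{t_1}^{t_2}\|\tilde\theta^T\psi\|^2dt\le2\max|X|+C(J^2+MJ)\le CM^{3/2}J^{1/2}.$$

Lemma 1 gives $\|\dot\theta\|\le CE$, so $\|\tilde\theta(t)-\tilde\theta(t_2)\|\le C(J+\theta_d)$. Finite excitation now implies
$$\frac{\alpha\|\tilde\theta(t_2)\|^2}{1+\phi_{\max}^2}\le\int_{t_1}^{t_2}\|\tilde\theta(t_2)^T\psi(t)\|^2dt\le C\big(M^{3/2}J^{1/2}+\theta_d^2\big).$$
Combine this with the bound on $E^2$, then apply Young's inequality and (19). For some constant $C_1>0$,
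$$\begin{aligned}V(t_2)&\le\tfrac12M^2+CJ^2+C\theta_d^2\\&\le\tfrac12M^2+C_1\big(M^2-V(t_2)\big)+C\theta_d^2.\end{aligned}$$
This proves (12) with $\vartheta^2=(C_1+\frac12)/(C_1+1)$.

**Part D.** For $t\ge t_2$, Lemma 2 and (16) give
$$\gamma\|e\|_P^2+\omega\|\tilde\theta\|^2\le W\le\tfrac{32}{31}V.\tag{20}$$
Apply (12) on consecutive windows of length $T$, and (11) inside each window. Together with (20), this proves (14) with $r'=-(\ln\vartheta)/T$.

If $\omega^N\ge2\epsilon$, then $\rho=1$ for all $t\ge t_2$. So (13) holds for all such $t$, and (20) gives (15). ∎

**Remark 5.** Part A uses only the hypotheses of [1]. It already gives exponential approach to a compact set, for all time and without excitation. Parts C and D add bounds on the parameter error. For constant parameters and a PE regressor, both errors converge exponentially to zero.

**Remark 6.** The gain condition (10) involves none of $\alpha$, $T$, $\phi_{\max}$, $\theta_d$, or $\epsilon$. With $\epsilon=0$, one tuning gives the rate $r$ for every PE regressor satisfying Assumption 4. In that case $\Gamma\le\gamma\omega^{-N-1}I$ after $t_2$, although $\Gamma$ may grow when excitation is absent. With $\epsilon>0$, $\Gamma$ is bounded in advance, and convergence still holds at every level. The full rate $r$ is then guaranteed when $\omega^N\ge2\epsilon$.

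### C. Optimality of the Rate and the Residual

Write $z=(e,\tilde\theta)$.

**Theorem 2.** Consider the error model (2).

**A)** Let $A=-aI$, let $\theta^*$ be constant with $f_j(\theta_j^*)<0$ for all $j$, and let $\phi$ be any locally bounded measurable function of time. Run (3) with any locally bounded learning rate. The learning rate may depend on $z(t_0)$, provided it converges uniformly on bounded intervals as $z(t_0)\to0$. If
$$\|z(t)\|\le C\exp(-r(t-t_0))\|z(t_0)\|$$
for all $t\ge t_0$ and all sufficiently small $z(t_0)$, then $r\le a/(N+1)$.

**B)** Let $m=1$, $N\ge2$, and $0<\eta\le1$. Suppose $\Xi_0$ contains the ball of radius $2\theta_d/\eta$ about the origin. The regressor
$$\phi=\big(1,\ \eta\cos t,\ \dots,\ \eta\cos((N-1)t)\big)^T$$
is PE with $T=2\pi$ and $\alpha=\pi\eta^2$. For every deterministic estimator driven by $e$ and $\phi$, some $\theta^*$ satisfying Assumption 2 gives
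$$\limsup_{t\to\infty}\|\tilde\theta(t)\|\ge\theta_d\sqrt{\pi/\alpha}.$$

*Proof.* **Part A.** We may assume $r>0$. For small initial errors the projection is then never active. If $e(t_0)$ lies in the range of $B$, then $e=Bw$ for all time, and
$$\dot w=-aw+\tilde\theta^T\phi,\qquad\dot{\tilde\theta}=-\Gamma\phi w^TG.$$
Multiply a fixed initial error by $\varsigma$, divide the solution by $\varsigma$, and let $\varsigma\to0$. By Gronwall's inequality, the limit solves this linear system with the limiting learning rate. Its transition matrix $\Phi$ therefore satisfies $\|\Phi(t,t_0)\|\le C_2\exp(-r(t-t_0))$ for some $C_2$.

The system has dimension $m(N+1)$ and trace $-ma$, whatever $\Gamma$ and $\phi$ are. Liouville's formula gives
$$\exp(-ma(t-t_0))=\det\Phi(t,t_0)\le\big[C_2\exp(-r(t-t_0))\big]^{m(N+1)}.$$
Letting $t\to\infty$ proves the claim.

**Part B.** The excitation level follows from orthogonality of the entries of $\phi$. The two parameters
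$$\theta^*_\pm(t)=\pm\theta_d\,(-\cos t,\ 1/\eta,\ 0,\dots,0)^T$$
satisfy Assumption 2 and $\theta_\pm^{*T}\phi=0$. They produce the same measured signals, and hence the same estimate. Their distance is at least $2\theta_d/\eta$ at all times, so the bound holds for one of them. ∎

**Remark 7.** Theorems 1 and 2 show that, for these learning rates, the supremum of the convergence rates that (3) can guarantee over the class (2) is exactly $a/(N+1)$. This is a worst case over the class. It does not restrict schemes that add prediction errors or modify the control input, such as [8]–[10], [12].

In Theorem 2-B, one can take $\phi_{\max}=\sqrt N$ and $\ell=N^{3/2}$ for every $\eta$. With $\epsilon=0$, (15) gives $\limsup\|\tilde\theta\|=O(\theta_d/\sqrt\alpha)$. This matches the lower bound up to a factor independent of $\theta_d$ and $\alpha$.

## VI. A Closed-Form Comparison

Let $n=m=1$ and $N=2$, and consider
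$$\dot e=-ae+\tilde\theta^T\phi,\qquad Y=-\phi e,\qquad\phi=c\,(\cos\nu t,\ \sin\nu t)^T,\tag{21}$$
with $c,\nu>0$. Take $\theta^*$ constant, $f_1$ twice continuously differentiable, and $f_1(\theta^*)<0$.

Let $R(t)$ be the rotation by the angle $\nu t$. Suppose $\Gamma=R\bar\Gamma R^T$ with $\bar\Gamma$ constant. While the projection is inactive, $\xi=R^T\tilde\theta$ satisfies
$$\dot e=-ae+c\xi_1,\qquad\dot\xi_1=\nu\xi_2-c\bar\Gamma_{11}e,\qquad\dot\xi_2=-\nu\xi_1-c\bar\Gamma_{21}e.$$
The characteristic polynomial is
$$p(s)=(s+a)(s^2+\nu^2)+c^2(\bar\Gamma_{11}s+\nu\bar\Gamma_{21}).\tag{22}$$

*Constant learning rate.* Let $\Gamma=\gamma I$. As $\gamma c^2\to0$, two roots tend to $\pm i\nu$. The reciprocals of the roots sum to $-(\nu^2+\gamma c^2)/(a\nu^2)$, so one root tends to zero as $\gamma c^2\to\infty$. The convergence rate vanishes in both limits.

*The learning rate (5).* Assumption 4 holds with $\ell=\nu$ for every $c$. With $\epsilon=0$, one tuning gives any prescribed rate below $a/3$ at all amplitudes.

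*The learning rate of [1].* While its projection on $\Gamma$ is inactive, this law is
$$\dot\Omega_1=\lambda_\Omega(\psi\psi^T-\Omega_1),\qquad\tfrac{d}{dt}\Gamma^{-1}=\lambda_\Gamma(\kappa\Omega_1-\Gamma^{-1}).\tag{23}$$

**Proposition 1.** For any $\lambda_\Gamma,\lambda_\Omega,\kappa>0$, (23) has a periodic solution with $0<\Omega_1<I$ and $\Gamma>0$. Use this solution in (3) and (21). If
$$a<\frac{\lambda_\Gamma\lambda_\Omega(\lambda_\Gamma+\lambda_\Omega)}{2(\lambda_\Gamma^2+\lambda_\Gamma\lambda_\Omega+\lambda_\Omega^2+4\nu^2)},\tag{24}$$
then $z=0$ is unstable. Moreover, $z(t)$ fails to converge to zero for almost every initial error.

*Proof.* For $u\in\mathbb C$, let
$$S(u)=\begin{bmatrix}\mathrm{Re}\,u&\mathrm{Im}\,u\\\mathrm{Im}\,u&-\mathrm{Re}\,u\end{bmatrix}.$$
Then $S(u)^2=|u|^2I$ and $RS(u)R^T=S(u\exp(2i\nu t))$. With $\beta=c^2/(1+c^2)$, we have $\psi\psi^T=\frac\beta2[I+S(\exp(2i\nu t))]$. The periodic solution of (23) is therefore
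$$\Omega_1=\tfrac\beta2R[I+S(h_1)]R^T,\qquad\Gamma^{-1}=\tfrac{\kappa\beta}2R[I+S(h)]R^T,$$
where
$$h_1=\frac{\lambda_\Omega}{\lambda_\Omega+2i\nu},\qquad h=\frac{\lambda_\Gamma h_1}{\lambda_\Gamma+2i\nu}.$$
The stated matrix bounds follow from $|h|<|h_1|<1$.

The matrix $\bar\Gamma$ is a positive multiple of $I-S(h)$. Hence
$$\frac{\nu\bar\Gamma_{21}}{\bar\Gamma_{11}}=\frac{-\nu\,\mathrm{Im}\,h}{1-\mathrm{Re}\,h},$$
which equals the right side of (24). Under (24),
$$p(-a)=c^2(\nu\bar\Gamma_{21}-a\bar\Gamma_{11})>0,$$
so $p$ has a real root below $-a$. The three roots sum to $-a$, so the other two have a positive sum. All coefficients of $p$ are positive, which excludes nonnegative real roots. These two roots thus form a complex pair in the open right half-plane, and the origin is unstable.

A solution that tends to zero obeys the linear system from some integer time onward. At that time it lies on the one-dimensional stable subspace. The projected vector field is locally Lipschitz, so each finite-time solution map has a locally Lipschitz inverse. The initial errors of convergent solutions therefore lie in a countable union of null sets. ∎

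The periodic solution does not depend on the bound $\Gamma_{\max}$ of [1], while the excitation threshold there is proportional to $1/\Gamma_{\max}$. For a large enough projection region, the projection on $\Gamma$ is inactive and all hypotheses of [1, Theorem 1-C] hold. That theorem thus cannot be strengthened to convergence to zero for constant parameters without changing the learning rate or restricting its gains.

For example, the values $\lambda_\Gamma=0.5$ and $\lambda_\Omega=10$ used in the simulations of [1], with $\nu=1$, satisfy (24) for every $a\le0.24$.

## VII. Concluding Remarks

Dividing the least-squares learning rate by the determinant of the information matrix makes it compatible with dynamic error models. The errors converge to a set proportional to the speed of the parameters at every level of persistent excitation. The convergence rate can be placed arbitrarily close to the limit $a/(N+1)$.

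The sufficient gain (10) grows as this limit is approached, and measurement noise and unmodeled dynamics have not been analyzed. The best rate for an individual error model with $A\ne-aI$ is also not determined here.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Let $b_j=\nabla f_j^T\Gamma y_j$.

1) Wherever $f_j\ge1$, we have $\dot f_j=b_j-f_j[b_j]_+\le0$. So $\Xi_1$ is invariant.

2) If $k_j>0$, then $f_j(\theta_j)>0\ge f_j(\theta_j^*)$, and convexity gives $\tilde\theta_j^T\nabla f_j>0$. Hence $\tilde\theta_j^T\Gamma^{-1}\dot\theta_j\le\tilde\theta_j^Ty_j$ for every $j$.

3) We have $k_jb_j\ge0$, $f_j\le1$, and
$$y_j^T\dot\theta_j=y_j^T\Gamma y_j-k_jb_j,\qquad\dot\theta_j^T\Gamma^{-1}\dot\theta_j=y_j^T\Gamma y_j-k_jb_j(2-f_j).$$
Both inequalities follow. ∎

*Proof of Lemma 2.* 1) The right side of (4) is locally Lipschitz in $\Omega>0$. Since $0\le\rho\le1$ and $0\le\psi\psi^T\le I$, variation of constants gives
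$$\exp(-\lambda(t-t_0))I\le\Omega\le I.$$
The solution is therefore global. All eigenvalues of $\Omega$ lie in $(0,1]$, so each is at least $\Delta$. This gives the bounds on $\Gamma$.

If $0<\Delta\le\epsilon$, then (6) gives $\rho=0$ unless $q>N$. By (7), $\dot\Delta\ge0$ there, so $\Delta$ cannot fall below $\epsilon$.

2) By part 1), $\Delta q\le1$. Since $\gamma\Gamma^{-1}=\Delta\Omega$,
$$\gamma\tfrac{d}{dt}\Gamma^{-1}=\lambda\rho\Delta\big[(q-N-1)\Omega+\psi\psi^T\big]\le2\lambda I.$$

3) If $\rho<1$, then $q<N+1$, and the Cauchy–Schwarz inequality gives $\psi\psi^T\le q\Omega\le(N+1)\Omega$. Thus $(1-\rho)(\psi\psi^T-\Omega)\le N\Omega$ at all times. It follows that
$$\dot\Omega\ge\lambda\psi\psi^T-(N+1)\lambda\Omega=\lambda\psi\psi^T-2a\Omega.$$
Integration over $[t_1,t_2]$ gives $\Omega(t_2)\ge\omega I$.

By (7), $\Delta(t)\ge\omega^N\exp(-N\lambda(t-t_2))$ for $t\ge t_2$. If $\omega^N\ge2\epsilon$, then $\Delta\ge2\epsilon$ on $[t_2,t_3]$, and so $\rho=1$ there.

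4) Apply part 3) to $[t-T,t]$ for each $t\ge t_2$. ∎

*Proof of Lemma 3.* The matrix $BG^{-1}B^TP$ is the $P$-orthogonal projection onto the range of $B$. Hence $w^TGw\le\|e\|_P^2$. Likewise, $u=G^{-1}B^TPAe$ satisfies $u^TGu\le L^2\|e\|_P^2$. Together with Lemma 2, this gives
$$\|w\|\le\mu\sqrt\Delta\,E,\qquad\|u\|\le L\mu\sqrt\Delta\,E,\qquad\sqrt\Delta\,\|\tilde\theta\|\le\Theta.\tag{25}$$
Since $\|\chi\|\le1/2$, the first bound in (8) follows.

The Jacobians of $\psi$ and $\chi$ with respect to $\phi$ have spectral norm at most $(1+\|\phi\|^2)^{-1/2}$. Assumption 4 therefore gives $\|\dot\psi\|\le\ell$ and $\|\dot\chi\|\le\ell$.

By (2), $\dot w=u+\tilde\theta^T\phi$. Thus
$$\dot X=\|\tilde\theta^T\psi\|^2+w^T\dot\theta^T\chi+u^T\tilde\theta^T\chi+w^T\tilde\theta^T\dot\chi-w^T\dot\theta^{*T}\chi.$$
By (25), the last three terms have total magnitude at most $\mu K_1E\Theta+\frac12\mu\theta_dE$. For the second term, use $y_j=-g_jw_j\phi$ and part 3) of Lemma 1:
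$$\begin{aligned}-w^T\dot\theta^T\chi&=\sum_j\frac{y_j^T\dot\theta_j}{g_j(1+\|\phi\|^2)}\\&\le\sum_j\frac{y_j^T\Gamma y_j}{g_j(1+\|\phi\|^2)}=\frac{\gamma q}{\Delta}\,w^TGw\le qE^2.\end{aligned}$$
This proves (9).

It remains to bound $\dot\rho X$. The function $\sigma$ is locally absolutely continuous, and $\dot\sigma=0$ almost everywhere on $\{\sigma=1\}$. On $\{\sigma<1\}$ we have $\epsilon>0$, $\Delta<2\epsilon$, and $0\le q<N+1$. There, (7) gives $|\dot\Delta|/\epsilon\le2\lambda N$, and
$$|\dot q|=\big|2\dot\psi^T\Omega^{-1}\psi-\lambda\rho\,q(q-1)\big|\le2\ell\sqrt{(N+1)/\Delta}+\lambda N(N+1).$$
Consequently,
$$\sqrt\Delta\,|\dot\sigma|\le2\ell\sqrt{N+1}+\lambda N(N+3).$$
On the same set, $\|\tilde\theta^T\chi\|\le\|\tilde\theta^T\psi\|\le\sqrt q\,\Theta$, so $|X|\le\mu\sqrt{(N+1)\Delta}\,E\Theta$. Since $\dot\rho=2\sigma\dot\sigma$, the second bound in (8) follows. ∎

## References

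[1] J. E. Gaudio, A. M. Annaswamy, E. Lavretsky, and M. A. Bolender, "Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions," *IEEE Trans. Autom. Control*, vol. 67, pp. 5440–5447, 2022. arXiv:1911.03810.

[2] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Dover, 2005.

[3] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[4] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, 1977.

[5] A. Loría, "Explicit convergence rates for MRAC-type systems," *Automatica*, vol. 40, 2004.

[6] F. Mazenc, M. de Queiroz, and M. Malisoff, "Uniform global asymptotic stability of a class of adaptively controlled nonlinear systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[7] J. G. Rueda-Escobedo and J. A. Moreno, "Strong Lyapunov functions for two classical problems in adaptive control," *Automatica*, vol. 124, art. 109250, 2021.

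[8] J.-J. E. Slotine and W. Li, "Composite adaptive control of robot manipulators," *Automatica*, vol. 25, pp. 509–519, 1989.

[9] N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, "Composite model reference adaptive control with parameter convergence under finite excitation," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[10] R. Goel and S. B. Roy, "Composite adaptive control for time-varying systems with dual adaptation," arXiv:2206.01700.

[11] N. Zengin, B. Fidan, and L. Khoshnevisan, "Lyapunov analysis of least squares based direct adaptive control," arXiv:2007.08578.

[12] L. Hsu, R. R. Costa, F. Lizarralde, and A. J. Peixoto, "Arbitrarily fast multivariable least-squares MRAC," arXiv:2412.19601.

[13] C. Yuan and M. Zhou, "Delay-enabled adaptive learning of time-varying parameters," arXiv:2610.20322.

[14] E. Lavretsky and T. E. Gibson, "Projection operator in adaptive systems," arXiv:1112.4232.

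[15] B. T. Lopez and J.-J. E. Slotine, "Universal adaptive control of nonlinear systems," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[16] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, pp. 3546–3550, 2017.
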